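# The Probability of a Level Number Fluctuation in a Disordered Wire Beyond the Thouless Energy

Claude

*Autonomous unpublished manuscript*

We determine the probability that an energy interval with mean level number $s$ holds exactly $n$ levels, for the white-noise model of a disordered wire with $M$ channels and broken time-reversal symmetry. Let $g$ be the Ohmic conductance. For $1\ll gs\ll M^2$, $s\gg g\ln^2(M^2/gs)$ and bounded $n/s$, we prove that the logarithm of this probability is $-(\pi g)^{1/2}s^{3/2}[\Psi(n/s)+o(1)]$, with $\Psi$ given by complete elliptic integrals. The proof rests on an exact solution of the long-wire limit in terms of free fermions circulating on a ring.

The levels of a small metallic sample are commonly modeled by the eigenvalues of a random matrix. Fogler and Shklovskii [1] and Dyson [2] used the Coulomb gas analogy to find the probability $E_\beta(n,s)$ of having $n$ eigenvalues where $s$ are expected. Its logarithm is $s^2$ times a function of $n/s$, to leading order. For example, in the unitary ensemble

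$$\ln E_2(0,s)\sim-\pi^2s^2/8.\tag{1}$$

Holcomb and Valkó [3] proved the corresponding large deviation principle.

A real sample resembles a random matrix only in intervals narrower than the Thouless energy, that is, for $s\ll g$, where $g$ is the conductance in units of $e^2/h$. For wider intervals Al'tshuler and Shklovskii [4] found that diffusion increases the variance. In a wire without time-reversal symmetry their formula reads

$$\langle(n-s)^2\rangle\simeq\pi^{-3/2}(s/g)^{1/2}.\tag{2}$$

Erdős and Knowles [5] proved smoothed formulas of this kind for band matrices.

Much less is known about large fluctuations in this regime. Gas models with a pair interaction fitted to the variance [6,7] suggest replacing $s^2$ by $s^{3/2}$, but the variance does not determine the probability of a deviation comparable to $s$. The single-channel model of Ref. [8] was treated in Ref. [3], at fixed length. Recent work [9] concerns Rosenzweig–Porter matrices, which have no spatial structure. We know of no earlier determination of the large deviation function for a diffusive conductor.

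In this paper we obtain it for the standard continuum model of a wire. A wave of energy $\omega$ has right- and left-moving parts $\psi_\pm\in\mathbb C^M$ and obeys the Stratonovich equation

$$d\psi=i\omega\sigma\psi\,dx+\begin{pmatrix}0&dZ\\dZ^*&0\end{pmatrix}\circ\psi,\qquad\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad0\le x\le L.\tag{3}$$

The entries of $Z$ are independent complex Brownian motions with $\langle|dZ_{jl}|^2\rangle=dx$. The ends are closed by $\psi_+(0)=S_0\psi_-(0)$ and $\psi_-(L)=S_1\psi_+(L)$, with independent Haar unitary matrices $S_0,S_1$. The levels are the energies at which a nonzero solution exists, counted with multiplicity.

Let $\mathcal N$ be the number of levels in $(0,\varepsilon)$, and let $P_L(n)$ be the probability that $\mathcal N=n$. Put

$$s=M\varepsilon L/\pi,\qquad g=1/L,\qquad k=\sqrt{M\varepsilon}=\sqrt{\pi gs}.\tag{4}$$

We shall see that $\langle\mathcal N\rangle=s$. In these units the mean free path is $1/M$, the localization length is of order one, and $g$ is the Ohmic conductance. An electron diffuses a distance of order $1/k$ in time $1/\varepsilon$.

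Let $\mathbf K(m)$ and $\mathbf E(m)$ be the complete elliptic integrals with parameter $m$, the square of the modulus. For $\operatorname{Im}w\ge0$ and $v\ge0$ define

$$\Omega(w)=-4(1-i)\{\mathbf E(m)-(1-m)\mathbf K(m)\},\qquad m=(1+iw)/2,\tag{5}$$

$$F(u,v)=\operatorname{Im}\int_i^{u+iv}\Omega(w)\,dw,\qquad\Psi(v)=\max_{u\in\mathbb R}F(u,v).\tag{6}$$

**Theorem 1.** *Let $M,L,\varepsilon$ vary so that*

$$k\to\infty,\qquad M/k\to\infty,\qquad Lk/\ln(M/k)\to\infty,\tag{7}$$

*and let $n/s\to v\in[0,\infty)$. Then*

$$\ln P_L(n)=-(\pi g)^{1/2}s^{3/2}\{\Psi(v)+o(1)\}.\tag{8}$$

*In particular, if $m_0=0.8261\ldots$ is the root of $\mathbf K=2\mathbf E$, then*

$$\ln P_L(0)\sim-\frac{4\sqrt\pi\,\mathbf K(m_0)}{9\{4m_0(1-m_0)\}^{3/4}}\,g^{1/2}s^{3/2}=-2.770\ldots\,g^{1/2}s^{3/2}.\tag{9}$$

The first two conditions in Eq. (7) place the diffusion length between the mean free path and the localization length. The third says that the interval exceeds the Thouless energy, with a logarithmic margin.

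Theorem 1 will be deduced from an exact solution. Let $e_1<e_2<\cdots$ be the eigenvalues of

$$H=-\frac{d^2}{dX^2}+\frac{\varepsilon^2}4\cosh^2X+M\varepsilon\sinh X+\frac1{4\cosh^2X}\tag{10}$$

on the real line. Let $D(\zeta)$ be its spectral determinant, normalized as in Eq. (23) below.

**Theorem 2.** *Fix $M\ge1$, $\varepsilon>0$ and $\theta\in\mathbb R$. Order the roots $\zeta_j$ of $D(\zeta)=(-1)^{M-1}e^\theta$ by increasing real part, with multiplicity. Then*

$$\Lambda(\theta):=\lim_{L\to\infty}\frac1L\ln\langle e^{\theta\mathcal N}\rangle=-\sum_{j=1}^M\{\operatorname{Re}\zeta_j+(j-\tfrac12)^2\},\tag{11}$$

$$\Gamma:=-\lim_{L\to\infty}\frac1L\ln P_L(0)=\sum_{j=1}^M\{e_j+(j-\tfrac12)^2\}.\tag{12}$$

*For every $L>0$ one has $P_L(0)\ge e^{-\Gamma L}$, and $P_L(n)$ is log-concave in $n$.*

Two ingredients of the proof have well-known predecessors. Levels have been counted by diffusing phases for one channel [8], and for many channels in calculations of the mean density [10]. Free fermions were used by Beenakker and Rejaei [11] to solve the transmission problem.

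We begin by expressing $\mathcal N$ through a phase. The transfer matrix $T$ of Eq. (3) satisfies $T^*\sigma T=\sigma$. Its law is invariant under conjugation by the group $\mathcal K=U(M)\times U(M)$ of block-diagonal unitary matrices. We may therefore fix one of $S_0,S_1$ without changing the law of the spectrum. For now take $S_0=1$.

The matrix $A=T\binom{S_0}{1}$ has full rank and satisfies $A^*\sigma A=0$. Hence $A=\binom U1A_-$ with $U$ unitary and $A_-$ invertible. In Itô form,

$$dU=(2i\omega-M)U\,dx+dZ-U\,dZ^*U.\tag{13}$$

Differentiating Eq. (3) in $\omega$ gives

$$A_-^*(-iU^*\partial_\omega U)A_-=-iA^*\sigma\,\partial_\omega A=\int_0^xA^*A\,dx'>0.\tag{14}$$

Thus the eigenphases of $S_1U(L,\omega)$ increase strictly with $\omega$. A level occurs whenever one of them passes a multiple of $2\pi$.

Write $[f]=f(\varepsilon)-f(0)$ for a function of energy, and let $\Theta_x=[\arg\det U]/2\pi$, with the argument continuous in $(x,\omega)$. By Eq. (13),

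$$d\Theta=\frac{M\varepsilon}\pi\,dx+\frac1\pi\operatorname{Im}\operatorname{Tr}([U]^*dZ).\tag{15}$$

For a contraction $Y$ put $h(Y)=\operatorname{Im}\operatorname{Tr}\ln(1+Y)$, so that $|h|\le\pi M/2$. Since $\arg(1-e^{i\beta})=(\beta-\pi)/2$ for $0<\beta<2\pi$, almost surely

$$\mathcal N=\Theta_L-\pi^{-1}[h(-S_1U)].\tag{16}$$

The average of $\mathcal N$ over $S_1$ is therefore $\Theta_L$, and $\langle\mathcal N\rangle=s$.

A segment with transfer matrix $(T_{ab})$ sends $U$ to $U'=(T_{11}U+T_{12})(T_{21}U+T_{22})^{-1}$. The matrix $r=T_{22}^{-1}T_{21}=(T_{11}^{-1}T_{12})^*$ is a strict contraction. Its law is invariant under left and right unitary multiplication. Taking determinants,

$$\arg\det U'-\arg\det U=\arg(\det T_{11}/\det T_{22})-2h(rU).\tag{17}$$

The solution of Eq. (13) starting at $U=0$ has the same singular values as $r$. Itô's formula shows that $\mathcal T=\operatorname{Tr}(1-rr^*)$ satisfies $d\langle\mathcal T\rangle/dx=-\langle\mathcal T^2\rangle$. For a segment of length $x$, therefore,

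$$\langle\mathcal T\rangle\le1/x.\tag{18}$$

Consider now the relative matrix $R=U(\varepsilon)U(0)^*$. In terms of the Brownian motion $dW=dZ\,U(0)^*$,

$$dR=(1-R)\,dW+R\,dW^*(1-R)+\{(2i\varepsilon-2M+\operatorname{Tr}R)R+M\}\,dx.\tag{19}$$

Denote its eigenvalues by $e^{i\alpha_j}$, and put $a(\alpha)=4\sin^2(\alpha/2)$ and $a_j=a(\alpha_j)$. We start from an arbitrary point of

$$\mathcal C=\{\alpha_1<\cdots<\alpha_M<\alpha_1+2\pi\},$$

by changing the initial value of $U(\varepsilon)$. By Eq. (17), $\sum_j\alpha_j(x)/2\pi$ then differs from $\Theta_x$ by a bounded amount, uniformly for bounded starting points.

In the eigenbasis of $R$ one has $dR_{jl}\,dR_{lj}=-e^{i(\alpha_j+\alpha_l)}(a_j+a_l)\,dx$. Use second-order perturbation theory and the identity

$$\tfrac12(a_l-a_j)\cot\frac{\alpha_j-\alpha_l}2=-\sin\alpha_j-\sin\alpha_l.$$

Until the first exit from $\mathcal C$, we obtain

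$$d\alpha_j=\sqrt{2a_j}\,dB_j+\Big\{b(\alpha_j)+a_j\sum_{l\ne j}\cot\frac{\alpha_j-\alpha_l}2\Big\}dx,\tag{20}$$

where $b(\alpha)=2\varepsilon-2(M-1)\sin\alpha$ and the $B_j$ are independent Brownian motions.

The interaction in Eq. (20) can be removed. Let $J=(M-1)/2$ and

$$\mathcal A=a\,\partial_\alpha^2+b\,\partial_\alpha+c,\qquad c(\alpha)=2J^2\cos\alpha+\tfrac12M^2-\tfrac14.\tag{21}$$

A direct calculation gives

$$\mathcal Ae^{il\alpha}=(l-J)^2e^{i(l+1)\alpha}+(l+J)^2e^{i(l-1)\alpha}+(\tfrac12M^2-\tfrac14-2l^2+2i\varepsilon l)e^{il\alpha}.$$

Thus $\mathcal A$ preserves the span of the $M$ exponentials with $l=-J,\ldots,J$. Its trace there is $\tau=\sum_{j=1}^M(j-\frac12)^2$. The Slater determinant of these exponentials is proportional to

$$\Delta(\alpha)=\prod_{j<l}\sin\frac{\alpha_l-\alpha_j}2,$$

and so $\sum_j\mathcal A_j\Delta=\tau\Delta$.

Let $\langle\cdot\rangle^0_\alpha$ refer to $M$ independent particles with generator $a\partial^2+b\partial$. For them $\Delta(\alpha(x))\exp(\int_0^x\sum_jc(\alpha_j)-\tau x)$ is a martingale, bounded on finite intervals and zero on $\partial\mathcal C$. Stop it there and use it as a density. By Girsanov's theorem this produces a solution of Eq. (20) that never leaves $\mathcal C$. Uniqueness in law holds, because $\sqrt{2a}$ can be replaced by the smooth function $2\sqrt2\sin(\alpha/2)$. Hence

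$$\langle f(\alpha(x))\rangle_\alpha=\frac{e^{-\tau x}}{\Delta(\alpha)}\Big\langle(f\Delta)(\alpha(x))\,e^{\int_0^x\sum_jc(\alpha_j)};\ \text{no exit from }\mathcal C\Big\rangle^0_\alpha.\tag{22}$$

We next solve the one-particle problem. On $(0,2\pi)$ put $p=\exp\int b/a$. Up to powers, $p$ behaves as $e^{-2\varepsilon/\alpha}$ at $0$ and as $e^{2\varepsilon/(2\pi-\alpha)}$ at $2\pi$. In particular a particle passes each multiple of $2\pi$ at most once, moving forward. By l'Hôpital's rule $p(\alpha)^{-1}\int_0^\alpha p/a$ is bounded. Iteration therefore solves the Volterra problem

$$\phi'(\alpha)=-\frac1{p(\alpha)}\int_0^\alpha(\zeta+c)\,\phi\,\frac pa,\qquad\phi(0)=1,\qquad D(\zeta):=\phi(2\pi).\tag{23}$$

The solution is entire in $\zeta$ and obeys $\mathcal A\phi=-\zeta\phi$. Up to a factor it is the only solution bounded at $0$, since $1/p$ is not integrable there.

Equation (23) gives $|\phi'(\alpha)|\le C(1+|\zeta|)\sup_{\alpha'\le\alpha}|\phi(\alpha')|$. For large $\zeta$, use this within distance $\delta=|\zeta|^{-1/4}$ of the ends. In between, $a\ge\delta^2/C$, so the differential equation permits growth by at most $\exp(C|\zeta|^{1/2}/\delta+C/\delta^2)$. Thus $D$ has order at most $3/4$.

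Set $\sinh X=-\cot(\alpha/2)$. Then

$$a\partial_\alpha^2+b\partial_\alpha=\partial_X^2+\{\varepsilon\cosh X+(2M-1)\tanh X\}\partial_X,$$

and multiplication by $e^{(\varepsilon/2)\sinh X}\cosh^{M-1/2}X$ conjugates $-\mathcal A$ to $H$. The transform of $\phi$ is square integrable at $-\infty$.

The Volterra argument, started near $2\pi$, shows that every solution has a limit at $2\pi$ and that not all limits vanish. The solution whose transform is square integrable at $+\infty$ must have limit zero, so it spans the solutions with limit zero. The zeros of $D$ are therefore the $e_j$. They are simple by the usual Wronskian identity. Hadamard's theorem gives $D(\zeta)=\mathrm{const}\prod_j(1-\zeta/e_j)$, with a factor $\zeta$ in place of any factor for which $e_j=0$. In particular, $|D|$ grows faster than any power in every left half-plane.

Let $z=(-1)^{M-1}e^\theta$, and let the Feynman–Kac semigroup $e^{x\mathcal A}$ act on functions with $f(\alpha+2\pi)=zf(\alpha)$. Where the noise coefficient vanishes, its derivative and the drift do not. This is Hörmander's condition for a smooth heat kernel [12], and it survives conjugation by $e^{\theta\alpha/2\pi}$. The semigroup is therefore compact on $L^2(0,2\pi)$, with smooth generalized eigenfunctions.

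An eigenfunction must be a multiple of $\phi$, with $D(\zeta)=z$. Conversely, if $D(\zeta)=z$, the quasiperiodic continuation of $\phi$ is continuous. Itô's formula between successive passages through $2\pi\mathbb Z$ shows that it is an eigenfunction. The same arguments identify the Jordan chains with the $\zeta$-derivatives of $\phi$. The nonzero spectrum is thus $\{e^{-x\zeta_j}\}$, with multiplicities.

Take $f=\exp(\theta\sum_j\alpha_j/2\pi)$ in Eq. (22). The function $f\Delta$ is antisymmetric and has multiplier $z$ in each variable. The free evolution preserves both properties, and they force a function to vanish on $\partial\mathcal C$. By the strong Markov property the restriction on exits can be dropped:

$$\Delta(\alpha)\,\langle f(\alpha(x))\rangle_\alpha=e^{-\tau x}\,(e^{x\mathcal A})^{\otimes M}(f\Delta)(\alpha).\tag{24}$$

On antisymmetric functions the operator $(e^{x\mathcal A})^{\otimes M}$ has spectral radius $\exp(-x\sum_{j\le M}\operatorname{Re}\zeta_j)$. Taking $L^2$ norms proves the upper bound in Eq. (11).

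For the lower bound, form the Slater determinant $\Sigma$ of the first $M$ generalized eigenfunctions, listing each Jordan chain in order. It is an eigenfunction attaining this radius. It is also smooth, so $|\Sigma|\le Cf|\Delta|$. Apply Eq. (24) to $\Sigma/\Delta$ in place of $f$. This completes the proof of Eq. (11).

Since $P_L(0)\le\langle e^{\theta\mathcal N}\rangle$, letting $\theta\to-\infty$ gives the upper bound on $P_L(0)$ in Eq. (12). For the lower bound choose a small ball $O$ with closure in $\mathcal C\cap\{\alpha_1>0,\ \sum\alpha_j<\pi\}$. We can choose it so that the Slater determinant of the first $M$ eigenfunctions of $H$, which is analytic, has no zero on it.

A path that begins and ends in $O$ never passes $2\pi$. The Karlin–McGregor formula [13] expresses the kernel for noncolliding paths as the determinant of the one-particle kernels. Here it is $\det\{e^{-LH}(X_j,X'_l)\}$, up to factors independent of $L$. By Eq. (22) and the eigenfunction expansion, the probability of going from a point $\alpha\in O$ to $O$ is at least

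$$C^{-1}\exp\Big\{-L\Big(\tau+\sum_{j\le M}e_j\Big)\Big\}$$

for large $L$. Transfer matrices preserve the form $-iA^*\sigma\,dA$. The final phase therefore increases as the initial value $e^{it\operatorname{diag}\alpha}$ goes from $t=0$ to $t=1$. On the event just considered, it follows that $\Theta_L<1/2$. Since $\Theta_L$ is the conditional mean of $\mathcal N$, the conditional probability of $\mathcal N=0$ is at least $1/2$. This proves Eq. (12).

We now show that cutting the wire makes an empty interval more likely:

$$P_{L_1+L_2}(0)\le P_{L_1}(0)\,P_{L_2}(0).\tag{25}$$

Repeated doubling of $L$ and Eq. (12) then give $P_L(0)\ge e^{-\Gamma L}$.

Restore both Haar matrices at the ends. Let $A(\omega)$ and $B(\omega)$ be the values at the cut of the solutions equal to $\binom{S_0}1$ at the left end and to $\binom1{S_1}$ at the right end. Insert at the cut an energy-independent transfer matrix $\gamma\in U(M,M)$. The levels become the zeros of

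$$f_\omega(\gamma)=\det N,\qquad N=B^*\sigma\gamma A.$$

Let $\mathcal O$ be the random set of $\gamma$ for which there is no level with $0\le\omega\le\varepsilon$. The probability $q(\gamma)$ that $\gamma\in\mathcal O$ is invariant under left and right multiplication by $\mathcal K$. We shall show that its average can only increase when $\gamma$ diffuses.

The matrix $\Pi_\omega=\gamma AN^{-1}B^*\sigma$ projects onto the range of $\gamma A$ along that of $B$, and $\sigma\Pi^*\sigma=1-\Pi$. Differentiation in energy gives

$$\partial_\omega\Pi=\{BN^{*-1}(A^*\sigma\,\partial_\omega A)N^{-1}B^*+\gamma AN^{-1}(\partial_\omega B^*\sigma B)N^{*-1}A^*\gamma^*\}\sigma.$$

By Eq. (14) and its mirror image, both inner parentheses are $i$ times positive matrices. On $\mathcal O$ we can integrate in $\omega$ to get $[\Pi]=iY\sigma$ with $Y\ge0$. Hence $\operatorname{Tr}[\Pi]^2=-\operatorname{Tr}(Y\sigma Y\sigma)\le0$.

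Choose a basis $G_a$ of the Lie algebra with $\operatorname{Tr}G_aG_b=\epsilon_a\delta_{ab}$. Here $\epsilon_a=-1$ for block-diagonal elements and $\epsilon_a=1$ for off-diagonal ones. Let $\partial_a$ denote differentiation along $e^{tG_a}\gamma$, and let $\Box=\sum_a\epsilon_a\partial_a^2$ be the Casimir operator. We have

$$\partial_a\ln|f|=\operatorname{Tr}G_a(\Pi-\tfrac12),\qquad\partial_a^2\ln f=\operatorname{Tr}(G_a^2\Pi-G_a\Pi G_a\Pi).$$

The completeness relations $\sum_a\epsilon_aG_aYG_a=\operatorname{Tr}Y$ and $\sum_a\epsilon_aG_a\operatorname{Tr}(G_aY)=Y$, valid for every matrix $Y$, give

$$\Box\ln|f_\omega|=M^2,\qquad\sum_a\epsilon_a\,\partial_a\ln|f_\omega|\;\partial_a\ln|f_{\omega'}|=\tfrac12M-\tfrac12\operatorname{Tr}(\Pi_\omega-\Pi_{\omega'})^2.\tag{26}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$I_l=\mathbf 1_{\mathcal O}\,\chi(l+\ln|f_0|)\,\chi(l+\ln|f_\varepsilon|).$$

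By Eq. (16) the number of levels is locally constant where $f_0f_\varepsilon\ne0$, so $I_l$ is smooth. By Eq. (26), the cross term in $\Box I_l$ is nonnegative and the other terms are bounded. Therefore

$$\Box I_l\ge-C_M\mathbf 1\{\min(|f_0|,|f_\varepsilon|)\le e^{1-l}\}.$$

Average this inequality over left multiplication by $\mathcal K$, which commutes with $\Box$. The terms with $\epsilon_a=-1$ disappear. What remains is a positive multiple of the generator of $\gamma_t$, the zero-energy transfer matrix of an independent segment of length $t$. Apply Itô's formula, average over the wire, and let $l\to\infty$. Since $f_0f_\varepsilon\ne0$ almost surely, we obtain $q(1)\le\langle q(\gamma_t)\rangle$.

Up to factors from $\mathcal K$, $\gamma_t$ has diagonal blocks $\cosh\rho$ and off-diagonal blocks $\sinh\rho$, with $\rho\ge0$ diagonal. Write $B=\binom1VB_+$. The levels are then the energies at which

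$$\begin{pmatrix}-\tanh\rho&\operatorname{sech}\rho\\\operatorname{sech}\rho&\tanh\rho\end{pmatrix}\begin{pmatrix}U&0\\0&V\end{pmatrix}$$

has eigenvalue $1$. By Eq. (18), $\operatorname{sech}\rho\to0$ in probability as $t\to\infty$. The limiting matrix describes two independent closed wires. Any level of either one inside the interval persists under a small perturbation, because the eigenphases are strictly increasing. Thus $\limsup_t\langle q(\gamma_t)\rangle\le P_{L_1}(0)P_{L_2}(0)$, which proves Eq. (25).

The last assertion of Theorem 2 will be proved in the form

$$P_L(n+1)\,P_L(n'-1)\le P_L(n)\,P_L(n'),\qquad n'\le n.\tag{27}$$

We compare paths with shifted starting points, a device used for random surfaces by Sheffield [14]. For the $\mathrm{Sine}_\beta$ process a stronger property is known [15].

Append to the wire a segment of length $t$ in which the energy term of Eq. (3) is absent. By Eq. (18) its matrix $r$ tends in law to a Haar matrix. Comparison of Eqs. (16) and (17) shows that $\Theta_{L+t}\to\mathcal N$ in law. The martingale $\Theta_{L+t}-\Theta_L$ is bounded. Equation (15) then shows that $R\to1$ in probability along a sequence $t\to\infty$.

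Along this sequence, replace the zero value of $\varepsilon$ in the appended segment by a sufficiently small positive one. Start the phases at a point $\alpha^0\in\mathcal C$ sufficiently close to $0$. By continuity, the final value of

$$\kappa(\alpha)=\sum_j\lfloor\alpha_j/2\pi+\tfrac12\rfloor$$

tends to $\mathcal N$ in law. It suffices to prove Eq. (27) for this variable.

The set $\mathcal C$ is closed under coordinatewise maximum and minimum, and on it $\kappa$ commutes with both operations. The relabeling $\alpha\mapsto(\alpha_2,\ldots,\alpha_M,\alpha_1+2\pi)$ preserves Eq. (20), increases every coordinate, and adds $1$ to $\kappa$. Let $\alpha^1$ be the image of $\alpha^0$. Take one path from $\alpha^0$ to $\{\kappa=n+1\}$ and another from $\alpha^1$ to $\{\kappa=n'\}$. Their maximum goes from $\alpha^1$ to $\{\kappa=n+1\}$, and their minimum goes from $\alpha^0$ to $\{\kappa=n'\}$. The probabilities of these four events are the four factors in Eq. (27).

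In Eq. (22), impose membership in $\mathcal C$ only on a finite mesh of values of $x$. The one-particle kernels have nonnegative $2\times2$ minors [13], and $\ln\Delta$ is a sum of concave functions of differences. The four path weights therefore satisfy

$$w_1(\xi)\,w_2(\xi')\le w_3(\xi\vee\xi')\,w_4(\xi\wedge\xi').$$

By the four functions theorem [16], their integrals satisfy the same inequality. Refining the mesh recovers Eq. (22). Indeed, independent particles almost surely do not meet on $2\pi\mathbb Z$, and they cross immediately when they meet elsewhere. This completes the proof of Theorem 2.

Let us pass to the limit (7). From here on, constants do not depend on $M$, $L$ or $\varepsilon$. We first need some properties of $\Omega$. With principal square roots,

$$\Omega'(w)=-(1+i)\mathbf K(m)=-\frac12\int_{-\infty}^\infty\frac{dy}{\sqrt{y-w}\,\sqrt{1+y^2}}.\tag{28}$$

To check the second equality, fold the contour onto the cut below $-i$ and use $\int_0^\infty\{t(t+2)(t+2-2m)\}^{-1/2}dt=\sqrt2\,\mathbf K(m)$.

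Integrating from $\Omega(i)=0$ gives $\Omega(w)=\int(\sqrt{y-w}-\sqrt{y-i})(1+y^2)^{-1/2}dy$. The subtracted term has antiderivative $2\sqrt{y+i}$. For real $u$ it follows that $\operatorname{Im}\Omega(u)=-\pi\nu(u)$, where

$$\nu(u)=\frac1\pi\int_0^\infty\Big\{\frac{\sqrt t}{\sqrt{1+(t-u)^2}}-\frac1{\sqrt t}\Big\}dt,\qquad\nu'(u)=\frac1{2\pi}\int_{-\infty}^u\frac{dy}{\sqrt{(u-y)(1+y^2)}}.\tag{29}$$

Fubini's theorem gives $\Omega'(w)=\int\nu'(u)\,du/(w-u)$. Also, $\nu'(u)\ge C^{-1}(1+|u|)^{-1/2}$.

Since $\partial_v^2F=-\partial_u^2F=-\operatorname{Im}\Omega'$, the function $F$ is strictly concave in $u$ and strictly convex in $v$. The bound on $\nu'$ shows that its slopes diverge at infinity in each variable. The maximum in Eq. (6) is thus attained at the unique point where $\operatorname{Im}\Omega=0$, and $\Psi'(v)=\Omega$ there. The function $\Psi$ is continuous, strictly convex and superlinear, with $\Psi(1)=\Psi'(1)=0$. Its Legendre transform

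$$\Psi^*(\vartheta)=\max_{v\ge0}\{\vartheta v-\Psi(v)\}$$

is finite and differentiable on $\mathbb R$.

The function $\nu$ describes the spectrum of $H$ near its $M$th level. We claim that

$$\nu_k(u):=\frac{\#\{j:e_j<k^2u\}-M}k\to\nu(u),\qquad|\nu_k(u)|\le C(1+|u|)^{2/3}.\tag{30}$$

The last term of Eq. (10) moves each level by at most $1/4$ and can be dropped. By Sturm's theorem we must then count, to within $O(1)$, the zeros of a solution of $\psi''+Q\psi=0$. With $\zeta=k^2u$ and $t=-\sinh X$,

$$Q=\frac{\varepsilon^2}4(t-t_-)(t_+-t),\qquad t_\pm=\frac2\varepsilon(M\pm\mu),\qquad\mu^2=M^2+\zeta-\frac{\varepsilon^2}4.$$

There are at most two zeros in the region $Q\le0$.

Suppose first that $|\zeta|\le c_0M^2$, with $c_0$ a small constant. Then $t_0:=2+2|t_-|$ satisfies $t_0\le C(1+|u|)$ and $t_0\le t_+/2$. For $t_0\le t\le t_+$ put $d=1-t/t_+$. In this range $Q\asymp k^2td$, and the first two $X$-derivatives of $Q$ are $O(k^2t)$.

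The Liouville transformation and Prüfer's angle give the number of zeros in an interval as $\pi^{-1}\int\sqrt Q\,dX$, with error

$$O\Big(1+\int Q^{-1/4}\,|(Q^{-1/4})''|\,dX\Big)=O\Big(1+\int\frac{dt}{k\,t^{3/2}d^{5/2}}\Big).$$

Since $k\sqrt{t_+}\asymp M$, this error is $O(1)$ over $d\ge M^{-2/3}$. The remaining layer $0\le d<M^{-2/3}$ has $Q=O(M^{4/3})$. It contributes $O(1)$ both to the count and to the integral.

The stretch $t_-<t<t_0$ has $X$-length $O(\ln t_0)$, and $Q=O(k^2t_0)$ on it. It contains $O(k\sqrt{t_0}\ln t_0)$ zeros. For fixed $u$, Sturm comparison on a fine partition gives their number as $\pi^{-1}\int\sqrt Q\,dX+o(k)$. Finally,

$$\frac1\pi\int_{Q>0}\sqrt Q\,dX=\mu+\frac1\pi\int_{t_-}^{t_+}\sqrt Q\,\Big\{\frac1{\sqrt{1+t^2}}-\frac1{t-t_-}\Big\}dt.$$

Here $Q\le Ck^2(t-t_-)$, and the expression in braces is $O(t_0/t^2)$ for $t\ge t_0$. Also $|\mu-M|\le Ck\sqrt{1+|u|}$. This gives the bound in Eq. (30). For fixed $u$ we have $t_-\to-u$, $Q/k^2\to t+u$ and $\mu-M=o(k)$, so dominated convergence gives the limit.

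If $|\zeta|>c_0M^2$, then $M\le Ck\sqrt{|u|}$. For negative $u$ the bound follows by monotonicity. For positive $u$ we have $Q\le C\zeta$ and $|t_\pm|\le Cu$, so there are $O(k\sqrt u\ln u)$ zeros. This proves Eq. (30).

The product formula for $D$, integration by parts and Eq. (30) now give, for $\operatorname{Im}w>0$,

$$\varphi_k(w):=\frac1k\ln\Big|\frac{D(k^2w)}{D(ik^2)}\Big|=\operatorname{Re}\int\nu_k(t)\Big\{\frac1{w-t}-\frac1{i-t}\Big\}dt\to\operatorname{Re}\Omega(w).\tag{31}$$

An electrostatic picture thus reappears. The roots $\zeta_j$ lie on an equipotential of the logarithmic potential of the charges $e_j$.

Put $c_k=k^{-1}\ln|D(ik^2)|$, and take the roots for $\theta=k(\vartheta+c_k)$. Introduce the convex function of $u$

$$\mathcal B_k(u)=k^{-3}\Big\{\sum_j(k^2u-\operatorname{Re}\zeta_j)_+-Mk^2u-\sum_j(-e_j)_+\Big\},$$

and denote its minimum by $\Phi_k(\vartheta)$. The first two terms in braces have minimum $-\sum_{j\le M}\operatorname{Re}\zeta_j$. Equation (11) and $\Lambda(0)=0$ therefore give

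$$k^{-3}\Lambda(k\vartheta)=\Phi_k(\vartheta-c_k)-\Phi_k(-c_k).\tag{32}$$

In any left half-plane the function $1-z/D$ has finitely many zeros and poles, and it tends to $1$ faster than any power. Jensen's formula for a half-plane (Littlewood's lemma) yields

$$\mathcal B_k(u)=\int_0^u\nu_k+\frac1{\pi k}\int_0^\infty\ln\Big|1-\frac z{D(k^2(u+iv))}\Big|\,dv.$$

Note that $|z/D|=e^{k(\vartheta-\varphi_k)}$. For fixed $u$ and large $k$, Eq. (30) gives

$$\partial_v\varphi_k=\int\frac{v\,d\nu_k(t)}{(u-t)^2+v^2}\ge\frac{v}{C(1+v^2)},\qquad\partial_v\varphi_k\le\frac Cv\quad(v\le1).$$

Let $v_k$ be the point where $\varphi_k=\vartheta$, or $0$ if there is none. It is bounded, and

$$|\vartheta-\varphi_k|\ge C^{-1}\Big|\ln\frac{1+v^2}{1+v_k^2}\Big|.$$

For any complex $\xi$, the numbers $\ln|1-\xi|$ and $\ln_+|\xi|$ differ by at most $-\ln(1-e^{-|\ln|\xi||})$. Replacing the logarithm in $\mathcal B_k$ by $k(\vartheta-\varphi_k)_+$ thus causes an error $O(1/k)$. The two derivative bounds also justify dominated convergence, and we find

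$$\pi\mathcal B_k(u)\to\pi\int_0^u\nu+\int_0^\infty\{\vartheta-\operatorname{Re}\Omega(u+iv)\}_+\,dv=F(0,0)+\max_{v\ge0}\{\vartheta v-F(u,v)\}.\tag{33}$$

The limit diverges as $|u|\to\infty$, so the minima of these convex functions converge. The convexity, concavity and coercivity of $F$ allow us to interchange the minimum and the maximum. Hence $\pi\Phi_k\to F(0,0)+\Psi^*$. The convergence is locally uniform, since $\Phi_k$ is convex by Eq. (32).

The constant $c_k$ is fixed by the mean density. Jensen's inequality gives $\Lambda(\theta)\ge\theta k^2/\pi$, so $\pi\Phi_k$ has a supporting line of slope $1$ at $-c_k$. The function $\Psi^*$ has slope $1$ only at zero. Thus $c_k\to0$.

By Eq. (12), $k^{-3}\Gamma=\Phi_k(-c_k)-\min_u\int_0^u\nu_k$. Using $\pi\int_0^u\nu=F(0,0)-F(u,0)$, we conclude that

$$\pi k^{-3}\Lambda(k\vartheta)\to\Psi^*(\vartheta),\qquad\pi k^{-3}\Gamma\to\Psi(0).\tag{34}$$

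It remains to return to finite length. Let $r$ be a fixed contraction, $S$ a Haar matrix and $\lambda$ real. The average $\langle e^{\lambda h(rS)}\rangle$ is subharmonic in each singular value of $r$, regarded as a point of the unit disk. It is therefore largest for unitary $r$, where its value is known [17]:

$$\ln\langle e^{\lambda h(rS)}\rangle\le\sum_{l\ge1}\min(l,M)\ln\Big(1+\frac{\lambda^2}{4l^2}\Big)\le C(\lambda^2+k^2)\ln\frac Mk.\tag{35}$$

The last inequality follows on splitting the sum at $l=k$.

By Eq. (17), $\Theta_{2L}$ is the sum of two independent copies of $\Theta_L$ and four further terms. Each of these is distributed as $\pm h(rS)/\pi$, with $r$ independent of $S$. Put $\Lambda_L(\theta)=L^{-1}\ln\langle e^{\theta\Theta_L}\rangle$. For conjugate exponents $p,q$, Hölder's inequality and Eq. (35) give

$$\Lambda_{2L}(\theta)\le p^{-1}\Lambda_L(p\theta)+CqL^{-1}(\theta^2+k^2)\ln(M/k).$$

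The same inequality holds with $\Lambda_L$ and $\Lambda_{2L}$ exchanged. Iterate over the lengths $2^jL$, $j\ge0$, using $q_j=q(j+1)^2$ with $q\ge2$. The product of the conjugate exponents is $p_*=1+O(1/q)$, and the errors are summable. Therefore

$$\Lambda(\theta)\le p_*^{-1}\Lambda_L(p_*\theta)+CqL^{-1}(\theta^2+k^2)\ln(M/k),\tag{36}$$

and again $\Lambda$ and $\Lambda_L$ may be exchanged. One more application of Hölder's inequality, to Eq. (16), replaces $\Theta_L$ by $\mathcal N$.

For $\theta=k\vartheta$ and fixed $q$, the errors are $o(k^3)$ by Eq. (7). Take that limit first, and then let $q\to\infty$. Since $sk=Lk^3/\pi$, Eq. (34) becomes

$$(sk)^{-1}\ln\langle e^{k\vartheta\mathcal N}\rangle\to\Psi^*(\vartheta).$$

The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [18], $\mathcal N/s$ satisfies a large deviation principle with speed $sk=(\pi g)^{1/2}s^{3/2}$ and rate $\Psi$. This gives the upper bound in Eq. (8).

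For the lower bound, let $v>0$ and $\delta>0$. Apply the principle to small intervals on either side of $v$. Since $\ln s=o(sk)$, there are integers $n_1<n<n_2$ whose probabilities both exceed $\exp\{-sk(\Psi(v)+\delta)\}$. By Eq. (27), so does $P_L(n)$. For $v=0$ take $n_1=0$, and use $P_L(0)\ge e^{-\Gamma L}$ together with Eq. (34). This proves Eq. (8).

Two special cases can be made more explicit. The differential equation for the elliptic integrals gives $(1+w^2)\Omega''=-\Omega/4$. It follows that

$$\Psi(v)=\tfrac89\,v\,\Omega(w)-\tfrac49\operatorname{Im}\{(1+w^2)\Omega'(w)\},\qquad\operatorname{Im}w=v,\quad\operatorname{Im}\Omega(w)=0.\tag{37}$$

For $v=0$, substitute $t=\varrho\tan^2(\beta/2)$ in Eq. (29), where $\varrho=\sqrt{1+u^2}$. With $m'=\frac12(1+u/\varrho)$ this gives

$$\pi\nu(u)=2\sqrt\varrho\,\{\mathbf K(m')-2\mathbf E(m')\},\qquad\pi\nu'(u)=\mathbf K(m')/\sqrt\varrho.$$

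The condition $\nu=0$ means $m'=m_0$. Then $\Psi(0)=\frac49\varrho^{3/2}\mathbf K(m_0)=1.563\ldots$, with $\varrho^{-2}=4m_0(1-m_0)$. This is Eq. (9), and Theorem 1 is proved.

Near $v=1$ we use $1/\Psi''=\operatorname{Im}(1/\Omega')$ and $\Omega'(i)=-\pi(1+i)/2$ to obtain

$$\Psi(v)=\tfrac\pi2(v-1)^2+O(|v-1|^3).\tag{38}$$

Inserted in Eq. (8), this parabola gives a Gaussian with exactly the variance (2). Extrapolated to $v=0$ it gives $1.571$, which exceeds the true value by only half a percent.

In conclusion, we solved the level counting problem for a long white-noise wire of unitary symmetry with any number of channels. Under the conditions (7), the $s^2$ law of random-matrix theory is replaced by the $s^{3/2}$ law (8). The logarithmic margin in Eq. (7) enters only through the estimate (35), and we expect it to be unnecessary. We have not treated the crossover $s\sim g$, lattice band matrices, or the orthogonal and symplectic classes.

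---

[1] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995).

[2] F. J. Dyson, "The Coulomb fluid and the fifth Painlevé transcendent," in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995).

[3] D. Holcomb and B. Valkó, Probab. Theory Relat. Fields **163**, 339 (2015).

[4] B. L. Al'tshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).

[5] L. Erdős and A. Knowles, Commun. Math. Phys. **333**, 1365 (2015).

[6] R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **24**, 1 (1993).

[7] V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[8] E. Kritchevski, B. Valkó, and B. Virág, Commun. Math. Phys. **314**, 775 (2012).

[9] V. Delapalme, L. F. Cugliandolo, A. K. Hartmann, M. Tarzia, and D. Venturelli, arXiv:2607.09444.

[10] M. Titov, P. W. Brouwer, A. Furusaki, and C. Mudry, Phys. Rev. B **63**, 235318 (2001).

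[11] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993).

[12] L. Hörmander, Acta Math. **119**, 147 (1967).

[13] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[14] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[15] A. Nikeghbali, arXiv:2612.45702.

[16] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[17] J. P. Keating and N. C. Snaith, Commun. Math. Phys. **214**, 57 (2000).

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Theorem 2.3.6.
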